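# B-Stationarity in Obstacle Control with Constant Control Bounds: An Exact Dual Form if $b\ge 0$, and coNP-Hardness in Dimensions Two and Three if $b<0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the primal first-order condition (B-stationarity) for the box-constrained control of the obstacle problem for the Laplacian has a workable dual form. For constant control bounds $a<b$, the answer depends on the sign of $b$. If $b\ge0$, the obstacle is continuous and the dimension is at most three, then B-stationarity is equivalent to one convex multiplier system, also at points where strong stationarity fails. If $b<0$, then deciding B-stationarity is coNP-hard for the undiscretized problem on the unit ball of $\mathbb R^2$ or $\mathbb R^3$ with rational, piecewise polynomial data. It is even hard to tell a unique global minimizer from a point with a first-order descent direction. In three dimensions this remains true when all numbers involved are polynomially bounded.

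## 1 Introduction

In [8], Hintermüller, Mordukhovich and Surowiec derived a primal optimality condition for a class of elliptic mathematical programs with equilibrium constraints (MPECs) with upper-level control constraints. They observed that dualizing it requires a certain polar cone, and they doubted that this cone could be calculated. They therefore turned to weaker multiplier conditions. Here we ask whether the obstruction is real, and which control constraints cause it.

We consider the problem

$$
\begin{aligned}
&\min\ J(u,y):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega)\\
&\text{s.t. }\ u\in U_{ad}:=\{a\le u\le b\text{ a.e.}\},\qquad -\Delta y+N_M(y)\ni u+f .
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is open and bounded, $\alpha>0$, and $f,y_d\in L^2(\Omega)$. The bounds $a<b$ are measurable and may be infinite. Moreover, $N_M$ is the normal cone to $M:=\{y\in H^1_0(\Omega)\mid y\ge\psi\}$, where $\psi\in H^1(\Omega)\cap C(\Omega)$ and $\psi_+\in H_0^1(\Omega)$. We write $w_\pm:=\max(\pm w,0)$ and denote polar cones by $^\circ$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$, and $H_0^1(\Omega)$ carries the product $(\nabla\cdot,\nabla\cdot)$.

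Fix a feasible point $(\bar u,\bar y)$ and let $\bar v:=\bar u+f+\Delta\bar y\in N_M(\bar y)$. As the sum of a continuous and a superharmonic function, $\bar y$ is lower semicontinuous. Hence the inactive set $\mathcal I:=\{\bar y>\psi\}$ is open. We put

$$
\mathcal A:=\Omega\setminus\mathcal I,\qquad \mathcal A_a:=\{\bar u=a\},\qquad \mathcal A_b:=\{\bar u=b\},\qquad \mathcal J:=\{a<\bar u<b\},
$$

where the last three sets are defined up to null sets. The tangent cone to $U_{ad}$ at $\bar u$ is

$$T=\{h\in L^2(\Omega)\mid h\ge0\text{ on }\mathcal A_a,\ h\le0\text{ on }\mathcal A_b\},$$

and the critical cone is $\mathcal K:=T_M(\bar y)\cap\{\bar v\}^\perp$. By Mignot's theorem [11], the directional derivative $S'h$ of the state in the direction $h$ is the minimizer of $\frac12\|\nabla d\|^2-(h,d)$ over $d\in\mathcal K$.

**Definition 1.1 (B-Stationarity).** The point $(\bar u,\bar y)$ is *B-stationary* if

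$$\alpha(\bar u,h)+(\bar y-y_d,S'h)\ge0\qquad\forall h\in T.\tag{2}$$

Local minimizers are B-stationary [8, Theorem 2.1]. The cone left uncomputed in [8, Section 2] is

$$\big[(T\times H_0^1(\Omega))\cap\operatorname{gph}S'\big]^\circ\subset L^2(\Omega)\times H^{-1}(\Omega).\tag{3}$$

To describe it, we call a connected component of $\mathcal I$ *saturated* if it meets $\mathcal J$ in a null set. We denote by $\mathcal F$ the union of the other components and set $V:=\{w\in H_0^1(\Omega)\mid\langle\bar v,|w|\rangle=0\}$.

**Definition 1.2 (The Dual System).** Let $(c,g)\in L^2(\Omega)\times H^{-1}(\Omega)$, and let $p_{\mathcal I}\in H_0^1(\mathcal I)$, extended by zero, solve $-\Delta p_{\mathcal I}=g$ in $\mathcal I$. The *dual system* for $(c,g)$ asks for $p\in V$, $r\in H^{-1}(\Omega)$ and $s\in L^2(\Omega)$ with

$$0=c+p+s,\qquad s\in T^\circ,\tag{4}$$
$$0=g+\Delta p+r,\qquad r\in\mathcal K^\circ,\tag{5}$$
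$$p\ge p_{\mathcal I}\quad\text{a.e. on }\mathcal F,\tag{6}$$
$$c+p_{\mathcal I}\le0\quad\text{a.e. on }\Omega\setminus\mathcal A_a.\tag{7}$$

For (1) one takes $(c,g)=(\alpha\bar u,\bar y-y_d)$. *Strong stationarity* consists of (4), (5) and $p\in\mathcal K$, and it implies (2). It holds at local minimizers in the absence of control constraints [11]. G. Wachsmuth [15] extended this to bounds $a,b\in H^1(\Omega)$ with $a\le0<b$ quasi-everywhere (see [5, Theorem 2.8] for this form), and he showed by examples that it fails in general. These are the closest earlier results. The C- and M-type systems studied for general bounds in [2, 7, 8, 16] do not imply (2).

In finite dimensions, B-stationarity is characterized by one multiplier for each of exponentially many branches [13]. Testing local optimality is hard for quadratic programs [12] and for linear bilevel programs [14]. Those reductions are free to choose the matrices of the problem. In (1) the operator is fixed and obeys a maximum principle, and the control acts on the whole domain. To our knowledge, neither an exact dual form of (2) beyond strong stationarity nor a hardness result for (2) has been published.

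Section 2 collects properties of $S'$. In Section 3 we show that (2) is equivalent to (4)–(7) if $b\ge0$ and the bounds are one-sided, or uniformly separated and in $H^1(\Omega)$. For a lower bound alone we obtain the entire cone (3). Sections 4 and 5 prove that (2) is coNP-hard for each rational constant $b<0$ on the unit ball in dimensions two and three. Section 6 compares the two cases.

## 2 Preliminaries on the Directional Derivative

The cone $T_M(\bar y)$ consists of the functions that are nonnegative quasi-everywhere on $\mathcal A$, and $-\bar v$ is a nonnegative measure concentrated on $\mathcal A$ [3, Theorem 6.57]. A function in $H^1_0(\Omega)$ vanishes quasi-everywhere on $\mathcal A$ if and only if it belongs to $H_0^1(\mathcal I)$ [1, Theorem 9.1.3]. Thus $V$ is a closed subspace that contains $H^1_0(\mathcal I)$ and is stable under $w\mapsto w_\pm$, and

$$\mathcal K=\{d\in V\mid d_-\in H_0^1(\mathcal I)\}.\tag{8}$$

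Let $\mathcal H$ be the orthogonal complement of $H_0^1(\mathcal I)$ in $V$. It consists of the elements of $V$ that are harmonic in $\mathcal I$. Let $H:V\to\mathcal H$ be the orthogonal projection, $\mathcal H_+$ the cone of nonnegative elements of $\mathcal H$, and $P:\mathcal H\to\mathcal H_+$ the metric projection. For $h\in L^2(\Omega)$, let $Gh\in H_0^1(\mathcal I)$ and $Rh\in\mathcal H$ be the Riesz representatives of $(h,\cdot)$ in these two spaces.

Note that $Hw=w$ a.e. on $\mathcal A$. If $\omega$ is a union of components of $\mathcal I$, then $Hw|_\omega$ is the harmonic function that differs from $w|_\omega$ by an element of $H_0^1(\omega)$. In particular, it depends only on $w|_\omega$.

**Lemma 2.1 (Splitting of the Derivative).** *If $w\in V$ and $w_-|_\omega\in H_0^1(\omega)$, then $Hw\ge0$ in $\omega$. Moreover, $\mathcal K=H_0^1(\mathcal I)\oplus\mathcal H_+$ and*

$$S'h=Gh+PRh,\qquad\text{with }PRh=0\text{ if }h\le0.\tag{9}$$

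*Proof.* Since $0\le(Hw)_-\le w_-+|Hw-w|$, we have $(Hw)_-|_\omega\in H_0^1(\omega)$. Testing $\Delta Hw=0$ with this function shows that it vanishes. With (8), this gives the decomposition of $\mathcal K$, and the minimization defining $S'h$ splits accordingly. If $h\le0$, then $Rh\in\mathcal H_+^\circ$, so $PRh=0$. $\square$

In particular, $H$ preserves order. The next estimate is a variant of the Lewy–Stampacchia inequality [9].

**Lemma 2.2 (Bound on the Linearized Contact Force).** *Let $h\in L^2(\Omega)$, $d=S'h$ and $\lambda:=-\Delta d-h$. Then $\langle\lambda,w\rangle\le(h_-,Hw)$ whenever $0\le w\in V$.*

*Proof.* The functional $\lambda$ is nonnegative on $\mathcal K$. It vanishes at $d$ and on $H_0^1(\mathcal I)$, and hence at $z:=Hd\ge0$. For $w_i:=(w-iz)_+$ we have $0\le w-w_i\le iz$, so $\langle\lambda,w-w_i\rangle=0$. Since $0\le Hw_i\le Hw$,

$$
\langle\lambda,w\rangle=\langle\lambda,Hw_i\rangle=(\nabla z,\nabla w_i)-(h,Hw_i)\le\int_{\{0<iz<w\}}|\nabla z||\nabla w|\,dx+(h_-,Hw).
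$$

The integral tends to zero as $i\to\infty$. $\square$

## 3 An Exact Dual Form via Penalization of the Adjoint Constraints

A pair $-(c,g)$ belongs to the cone (3) if and only if

$$(c,h)+\langle g,S'h\rangle\ge0\qquad\forall h\in T.\tag{10}$$

We first show that the control constraints can be dropped on all of $\widehat{\mathcal J}:=\mathcal J\cup\mathcal F$, at the price of changing $c$. The argument rests on the classical link between unique continuation and approximate controllability [10].

**Lemma 3.1 (Releasing the Unsaturated Components).** *Assume (10). Then (7) holds, and some $p_0\in p_{\mathcal I}+\mathcal H$ satisfies (4) and (6). Moreover, with $\hat c:=-p_0$ on $\widehat{\mathcal J}$ and $\hat c:=c$ elsewhere,*

$$(\hat c,h)+\langle g,S'h\rangle\ge0\qquad\text{for all }h\in L^2(\Omega)\text{ with }h1_{\Omega\setminus\widehat{\mathcal J}}\in T.\tag{11}$$

*Proof.* By (9), the left-hand side of (10) equals $(c+p_{\mathcal I},h)+\langle g,PRh\rangle$. Taking $h\le0$ supported in $\Omega\setminus\mathcal A_a$ gives (7). We also obtain

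$$(c+p_{\mathcal I},h)\ge-\|g\|_{H^{-1}}\|\nabla Rh\|\qquad\forall h\in T.$$

Let $\mathcal B$ be the closed ball of radius $\|g\|_{H^{-1}}$ in $\mathcal H$. It is compact in $L^2(\Omega)$, so $T^\circ+\mathcal B$ is closed and convex. The last inequality says that $-(c+p_{\mathcal I})$ cannot be separated from this set. Hence there is $w_0\in\mathcal H$ such that $p_0:=p_{\mathcal I}+w_0$ satisfies (4).

Put $\Psi(w):=\langle g,Pw\rangle-(\nabla w_0,\nabla w)$. This function is continuous on $\mathcal H$, and

$$\langle g,S'h\rangle=(p_0,h)+\Psi(Rh)\qquad\forall h\in L^2(\Omega).\tag{12}$$

Let $\mathcal H_0:=\{w\in\mathcal H\mid w=0\text{ a.e. on }\mathcal J\}$. The closure of $RL^2(\mathcal J)$ in $\mathcal H$ is $\mathcal H_0^\perp$. Since $T+L^2(\mathcal J)=T$ and $c+p_0=0$ on $\mathcal J$, (10) and (12) yield

$$(c+p_0,h)+\Psi(Rh+w)\ge0\qquad\forall h\in T,\ w\in\mathcal H_0^\perp.\tag{13}$$

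A harmonic function on a connected open set that vanishes on a set of positive measure is zero. Thus all elements of $\mathcal H_0$ vanish on $\mathcal F$, and $RL^2(\widehat{\mathcal J})\subset\mathcal H_0^\perp$. Applying (13) to $h1_{\Omega\setminus\widehat{\mathcal J}}$ and $w=R(h1_{\widehat{\mathcal J}})$ proves (11).

Finally, (13) with $h=0$ gives $(\nabla w_0,\nabla w)\le0$ for $w\in\mathcal H_0^\perp\cap\mathcal H_+^\circ$. By the bipolar theorem, $w_0\in\operatorname{cl}(\mathcal H_0+\mathcal H_+)$. Hence $w_0\ge0$ on $\mathcal F$, which is (6). $\square$

It remains to obtain the sign condition in (5). We do so by solving an obstacle problem for the adjoint state.

**Theorem 3.2 (The Polar of the Linearized Feasible Set).** *Let $(c,g)\in L^2(\Omega)\times H^{-1}(\Omega)$. Suppose that, up to null sets, each saturated component $\omega$ satisfies*

$$\omega\subset\mathcal A_a\qquad\text{or}\qquad\omega\subset\mathcal A_b\cap\{c\ge0\}.\tag{14}$$

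*Then (10) holds if and only if (4)–(7) has a solution. If $b\equiv+\infty$, then (14) is automatic, and this describes the entire cone (3).*

*Proof. Necessity.* Take $p_0$ and $\hat c$ from Lemma 3.1 and put $E:=\mathcal A_b\cup\widehat{\mathcal J}$. For $\gamma>0$, let $p_\gamma$ minimize

$$\tfrac12\|\nabla p\|^2-\langle g,p\rangle+\tfrac\gamma2\|1_E(p+\hat c)_+\|^2$$

over $V$. With $\chi$ the indicator function of $E\cap\{p_\gamma+\hat c>0\}$, we have

$$(\nabla p_\gamma,\nabla w)+\gamma(\chi(p_\gamma+\hat c),w)=\langle g,w\rangle\qquad\forall w\in V.\tag{15}$$

Let $0\le k\in L^2(\Omega)$ vanish outside $\mathcal A_a\cup\widehat{\mathcal J}$, and let $d\in V$ solve $(\nabla d,\nabla w)+\gamma(\chi d,w)=(k,w)$ for all $w\in V$. Testing with $d_-$ shows $d\ge0$. Hence $d\in\mathcal K$ and $d=S'h$ for $h:=k-\gamma\chi d$. This $h$ is admissible in (11), and (15) with $w=d$ gives

$$0\le(\hat c,h)+\langle g,d\rangle=(p_\gamma+\hat c,k).$$

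Thus $p_\gamma+\hat c\ge0$ on $\mathcal A_a\cup\widehat{\mathcal J}$.

The penalty term vanishes at $p_0$. So $p_\gamma$ is bounded in $V$, and a weak accumulation point $\hat p$ for $\gamma\to\infty$ satisfies $\hat p+\hat c\le0$ on $E$. It follows that $\hat p=p_0$ on $\widehat{\mathcal J}$ and that $\hat p$ satisfies (4). By (15), $(\nabla\hat p,\nabla w)\le\langle g,w\rangle$ for $0\le w\in V$, and $-\Delta\hat p=g$ in each saturated component contained in $\mathcal A_a$.

Define $p:=p_{\mathcal I}+H\hat p$. Then $p=\hat p$ on $\mathcal A$, on $\mathcal F$, and on the saturated components contained in $\mathcal A_a$. On the remaining components, (14) gives $\hat p\le-c\le0$. There $H\hat p\le0$, and so $p\le p_{\mathcal I}\le-c$ by (7). Hence $p$ satisfies (4) and (6). For $d\in\mathcal K$ we have $Hd\ge0$, and therefore

$$\langle g,d\rangle-(\nabla p,\nabla d)=\langle g,Hd\rangle-(\nabla\hat p,\nabla Hd)\ge0 .$$

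This is (5).

*Sufficiency.* Since $r$ vanishes on $H_0^1(\mathcal I)$, we have $p=p_{\mathcal I}+Hp$. By (6), $p_-\le|p_{\mathcal I}|$ on $\mathcal F$, so $p_-|_{\mathcal F}\in H_0^1(\mathcal F)$. Consequently $w:=p_-1_{\Omega\setminus\mathcal F}\in V$ and $p+w\in\mathcal K$. For $h\in T$, and with $d,\lambda$ as in Lemma 2.2, we get

$$(c,h)+\langle g,d\rangle=-\langle r,d\rangle+\langle\lambda,p\rangle-(s,h)\ge-(h_-,Hw)+(|s|,|h|).$$

Since $h_-=0$ on $\mathcal A_a$, it suffices to show $Hw\le s$ on $\Omega\setminus\mathcal A_a$, where $s=-c-p\ge0$.

- On $\mathcal F$ we have $Hw=0$.
- On $\mathcal A\setminus\mathcal A_a$, (7) reads $c\le0$, so $Hw=p_-\le s$.
- On a saturated component in $\mathcal A_b\cap\{c\ge0\}$ we have $p\le0$ and $w=-p$. Thus $Hw=p_{\mathcal I}-p\le s$ by (7). $\square$

**Corollary 3.3 (Dual Form of B-Stationarity).** *Let $b\ge0$ a.e. Assume that $b\equiv+\infty$, or that $a\equiv-\infty$, or that $a,b\in H^1(\Omega)$ with $b-a\ge\beta$ for a constant $\beta>0$. Then a feasible point of (1) is B-stationary if and only if (4)–(7) is solvable for $(c,g)=(\alpha\bar u,\bar y-y_d)$.*

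*Proof.* We have $c\ge0$ on $\mathcal A_b$, so (14) is clear for one-sided bounds. In the third case, either side of the equivalence provides some $p\in H_0^1(\Omega)$ satisfying (4); for B-stationarity this is Lemma 3.1. The function $p+\alpha(a+b)/2$ is at least $\alpha\beta/2$ on $\mathcal A_a$ and at most $-\alpha\beta/2$ on $\mathcal A_b$. On a saturated component, its truncation at $\pm\alpha\beta/2$ is an $H^1$-function with at most two values, and is therefore constant. Hence (14) holds and Theorem 3.2 applies. $\square$

**Remark 3.4 (Selectivity of the Dual System).** Consider the following example, in the spirit of those in [15]. Let $\psi=0$, $f=-1$, $a=1$, $b=+\infty$ and $(\bar u,\bar y)=(1,0)$, and put $z:=(-\Delta)^{-1}y_d$. The dual system reduces to $p\ge-\alpha$ and $-\Delta p\le-y_d$. So the point is B-stationary exactly if $z\le\alpha$. It is strongly stationary exactly if $z\le0$. In contrast, $p=0$ satisfies the C- and M-stationarity systems of [7] for every $y_d$.

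## 4 Encoding Binary Programs by Ramp Functions

From now on $n\in\{2,3\}$. This section is finite-dimensional. It encodes NP-complete problems using only the kernel $|\zeta-\xi|^{-n}$ on $\mathbb R^{n-1}$, which describes the Green function near the boundary.

Each object below has an integer *size* $N\ge2$. We write $O(X)$ for a quantity of modulus at most $N^CX$, where $C$ is an absolute constant. For vectors of variables, $|\cdot|$ is the $\ell^1$-norm.

**Definition 4.1 (Gradient Programs).** A *gradient program* consists of sites $\xi_j\in\mathbb R^{n-1}$ with weights $\mu_j>0$, probes $\pi_l\in\mathbb R^{n-1}$ with vectors $e_l\neq0$ and levels $\beta_l\in\mathbb R$ for $l\ge1$, and an affine function $A_0$. For binary vectors $\sigma=(\sigma_j)$ put

$$A_l(\sigma):=\sum_j\sigma_j\mu_j\,e_l\cdot\nabla_\zeta|\zeta-\xi_j|^{-n}\big|_{\zeta=\pi_l}-\beta_l,\qquad l\ge1 .$$

The program is *solvable* if $\max_{l\ge0}A_l(\sigma)\le-1$ for some binary $\sigma$. It is *unsolvable* if $\max_{l\ge0}A_l(\sigma)\ge1$ for every binary $\sigma$. It has *size* $N$ if:

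- there are at most $N$ sites and probes in total;
- $|\xi_j|$, $|\pi_l|$, $|\beta_l|$, $\mu_j^{\pm1}$, $|e_l|^{\pm1}$ and the moduli of the coefficients of $A_0$ are at most $N$;
- each site has distance at least $1/N$ from the other sites and from all probes.

We use the NP-complete problems SUBSET SUM and INDEPENDENT SET [6]. The crossing rows and columns below follow a familiar way of embedding arbitrary graphs in a lattice; cf. [4].

**Lemma 4.2 (Two Encodings).** *An instance of SUBSET SUM (for $n=2$) or INDEPENDENT SET (for $n=3$) can be converted in polynomial time into a rational gradient program that is solvable for yes-instances and unsolvable for no-instances. For $n=3$ its size is polynomial in the number of vertices.*

*Proof.* Let $n=2$, and let positive integers $w_1,\dots,w_m$ and a target $W$ be given. Take $\xi_j=j$, $\mu_j=j^3w_j$, and one probe $\pi_1=0$ with $e_1=1$ and $\beta_1=2W+1$. Then $A_1=2(\sum w_j\sigma_j-W)-1$, and we choose $A_0:=2(W-\sum w_j\sigma_j)-1$.

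Let $n=3$, and let a graph on $\{1,\dots,m\}$ and an integer $K\le m$ be given. With integer constants $q,L\ge4$ to be fixed, each vertex $v$ receives two wires:

- a *row* of sites $(i,vL)$, $0\le i\le(m+1)L$, of weight $1$;
- a *column* of sites $(vL+\frac14,\,i/q)$, $0\le i\le(m+1)Lq$, of weight $q^{-3}$.

A site of weight $\mu$ at distance $\varrho$ contributes a gradient of length $3\mu\varrho^{-4}$. A wire whose sites all have distance at least $\varrho\ge\frac14$ therefore contributes at most $C\varrho^{-3}$ if it is a row, and at most $Cq^{-2}\varrho^{-3}$ if it is a column.

At the midpoint of any two neighbouring sites of a wire, place two probes of level $2$. Their vectors are $\pm(\frac1{12},0)$ in a row and $\pm(0,\frac1{12q})$ in a column. The two neighbours contribute $\pm4(\sigma_j-\sigma_{j'})$. The rest of the wire contributes at most $8\sum_{i\ge1}(2i+1)^{-4}<\frac12$, and all other wires at most $C(q^{-1}+L^{-3})$. Fix $q$ so that the last bound is below $\frac12$ for all large $L$. If $\sigma$ is constant on each wire, all these probes have $A_l\le-1$. Otherwise one of them has $A_l\ge1$.

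Now let $\sigma$ have the value $\sigma_v'$ on row $v$ and $\sigma_w''$ on column $w$, and consider the point $\pi_{vw}:=(wL+\frac12,vL+1)$. If these two wires were infinite, then by symmetry their gradients at $\pi_{vw}$ would be $\sigma_v'(0,-g_1)$ and $\sigma_w''(-g_2,0)$, with $g_1,g_2>0$ depending only on $q$. Truncating the wires and adding all the others changes the gradient by at most $CL^{-3}$. Hence, for each choice of signs, a fixed rational probe vector produces $\pm4\sigma_v'\pm4\sigma_w''$ up to an error of at most $1$, once the constant $L$ is large enough.

At $\pi_{vv}$ place probes for $\pm4(\sigma_v'-\sigma_v'')$ with level $2$. For each edge $\{v,w\}$, place at $\pi_{vw}$ a probe for $4(\sigma_v'+\sigma_w'')$ with level $6$. All of these have $A_l\le-1$ if $\sigma'=\sigma''$ is the indicator of an independent set. Otherwise one of them has $A_l\ge1$. Finally, take $A_0:=2(K-\sum_v\sigma_{(0,vL)})-1$. $\square$

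**Definition 4.3 (Ramp Functions).** A *ramp function* has the form

$$\Phi(t,k)=\theta_0t+\sum_j\theta_jk_j+\sum_i\kappa_i\big(\ell_k(\zeta_i)-t\big)_+,\qquad\ell_k(\zeta):=\sum_j\frac{k_j}{|\zeta-\xi_j|^{n}},$$

with points $\xi_j,\zeta_i\in\mathbb R^{n-1}$. We call $k_j$ the *charge* at $\xi_j$. The function has *size* $N$ if there are at most $N$ points, their mutual distances are at least $1/N$, and all points and coefficients have modulus at most $N$. It is then called *positive* if $\Phi(t,k)\ge(t+|k|)/N$ for all $t\ge0$, $k\ge0$. It is called *negative* if $\Phi(1,k)\le-1/N$ for some $k\ge0$ with $|k|\le N$.

**Proposition 4.4 (Simulation of Gradient Programs).** *From a rational gradient program of size $N$ one can compute in polynomial time a rational ramp function that is negative if the program is solvable and positive if it is unsolvable. Its size, numerators and denominators are at most $N^C$.*

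*Proof.* First separate the probes by moving them to distinct points of a fine grid, changing each $A_l$ by at most $\frac12$. Then double $e_l$ and $\beta_l$. After replacing $N$ by a fixed power, all sites and probes have mutual distances at least $1/N$.

Let $\eta:=N^{-C_1}$ with $C_1$ a large absolute constant, $\tau:=2\eta^{n+2}$ and $\gamma_l:=1+\tau\beta_l$. Put the charge $\eta^n\mu_jx_j$ at $\xi_j$ and the charge $\eta^{2n}|e_l|^nz_l$ at $\pi_l$, where $x,z\ge0$. These charges form $k$. For $t\geq 0$ let $X:=t+|x|+|z|\ge t+|k|$.

Choose points $\zeta_j^1,\zeta_j^2$ on opposite sides of $\xi_j$, at distances $\eta\mu_j^{1/n}$ and $\eta(\mu_j/2)^{1/n}$. Then $\ell_k(\zeta_j^1)=x_j+O(\eta X)$ and $\ell_k(\zeta_j^2)=2x_j+O(\eta X)$. Consequently

$$\varphi_j:=x_j-(\ell_k(\zeta_j^2)-t)_++2(\ell_k(\zeta_j^1)-t)_+=\operatorname{dist}(x_j,\{0,t\})+O(\eta X).$$

Next let $\zeta_l^+:=\pi_l+\eta^2e_l$ and $\zeta_l^-:=\pi_l-\gamma_l^{-1/n}\eta^2e_l$. We have $\ell_k(\zeta_l^+)=z_l+\epsilon_l^+$ and $\ell_k(\zeta_l^-)=\gamma_lz_l+\epsilon_l^-$, where $0\le\epsilon_l^\pm=O(\eta^nX)$ comes from the other charges. Write $A_l(t,x)$ for the linear function with $A_l(1,\sigma)=A_l(\sigma)$. Taylor expansion at $\pi_l$ gives $\epsilon_l^+-\epsilon_l^-=\tau\big(A_l(t,x)+\beta_lt+O(\eta X)\big)$, and hence

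$$\gamma_l\big(\ell_k(\zeta_l^+)-t\big)+\big(t-\ell_k(\zeta_l^-)\big)=\tau\big(A_l(t,x)+O(\eta X)\big).\tag{16}$$

Let $\Lambda\ge1$ be a fixed power of $N$ that bounds the sum of the moduli of the coefficients of each $A_l$, $l\ge0$. Define

$$\Pi:=\frac1\tau\sum_l\Big[(\ell_k(\zeta_l^+)-t)_++(t-\ell_k(\zeta_l^-))_+\Big],\qquad\Phi:=A_0(t,x)+5\Lambda\Pi+4\Lambda^2\sum_j\varphi_j .$$

Since $(-w)_+=w_+-w$, this is a ramp function, and its size is a fixed power of $N$.

Suppose that $\sigma$ solves the program. Take $t=1$ and $x=\sigma$, and let $z$ be a fixed point of $z\mapsto(1-\epsilon_l^+)_l$, which maps the unit cube into itself. Then $\ell_k(\zeta_l^+)=1$, and (16) gives $\ell_k(\zeta_l^-)\ge1$. Thus $\Pi=0$ and $\Phi\le-1+O(\eta)$.

Suppose that the program is unsolvable, and let $t,x,z\ge0$. Choose a binary $\sigma$ that minimizes $D:=|x-t\sigma|$. If $A_0(\sigma)\ge1$, then $A_0(t,x)\ge t-\Lambda D$. Otherwise $A_l(\sigma)\ge1$ for some $l\ge1$, and (16) yields $t\le\Lambda D+2\Pi+O(\eta X)$. In that case

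$$A_0(t,x)\ge t-2\Lambda t-\Lambda D\ge t-3\Lambda^2D-4\Lambda\Pi-O(\eta X).$$

In both cases $\Phi\ge t+D+\Pi-O(\eta X)$. Since $z_l\le\ell_k(\zeta_l^+)$, we also have $X\le(N+1)t+D+\Pi$. Therefore $\Phi\ge X/(4N)$.

Finally, round all points and coefficients to multiples of a sufficiently small fixed power of $1/N$. This changes $\Phi$ by at most $\eta X$, which the error terms absorb. $\square$

## 5 Hardness of B-Stationarity via Realization of Ramp Functions

Let $\Omega$ be the unit ball, and write $B_\varrho:=B(0,\varrho)$. Fix rational constants $\alpha>0$ and $a<b<0$, where $a=-\infty$ is allowed. Dividing controls, states and data by $|b|$, we may assume $b=-1$. Fix a rational $\beta\in(0,1]$ with $a<-1-\beta$.

Let $\Phi$ be a rational ramp function of size $N$. After dividing it by $2N$ and replacing $N$ by $2N^2$, its coefficients have modulus at most $\frac12$. Let $\delta:=N^{-C_2}$ with $C_2$ a large absolute constant.

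In the construction, $t$ becomes the strength of a source at the origin, and the $k_j$ become sinks near $\partial\Omega$. Each ramp becomes the contact force on a small biactive ball. Put

$$\iota(\xi):=(1-\delta^2)\,\frac{(4\delta\xi,\ 4-\delta^2|\xi|^2)}{4+\delta^2|\xi|^2},\qquad X_j:=\iota(\xi_j),\qquad Z_i:=\iota(\zeta_i).$$

These points have norm $1-\delta^2$, and $\iota(\xi)=(\delta\xi,1)+O(\delta^2)$ at each of them. The balls of radius $4\delta^3$ around them are disjoint subsets of $\Omega$, which we call the *small balls*. Further, let

$$Y_j:=B(X_j,2\delta^3),\qquad E_i:=B(Z_i,(1+\delta)\delta^3),\qquad\Sigma:=\{2\delta<|x|<4\delta\}.$$

The Green function of $\Omega$, multiplied by $|\partial\Omega|$, is

$$\Gamma(x,x')=\int_{|x-x'|}^{\sqrt{|x-x'|^2+(1-|x|^2)(1-|x'|^2)}}\varrho^{1-n}\,d\varrho .$$

We write $\Gamma\nu$ for the corresponding potential of a density $\nu$. In a small ball, $1-|x|^2=2\delta^2(1+O(\delta))$. For $x$ in the small ball around $\iota(\xi)$ this gives

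$$\Gamma(x,x')=(1+O(\delta))\cdot\begin{cases}2\delta^{4-n}|\xi-\xi'|^{-n}&\text{for }x'\text{ in the small ball around }\iota(\xi'),\ \xi'\ne\xi,\\ \delta^2&\text{for }|x'|\le6\delta.\end{cases}\tag{17}$$

By Newton's theorem, for $x'\in E_i$ the mean of $\Gamma(\cdot,x')$ over $\partial B(Z_i,\delta^3)$ is

$$(1+O(\delta))\int_{\delta^3}^{2\delta^2}\varrho^{1-n}d\varrho=(1+O(\delta))\,\delta^2/\rho .\tag{18}$$

Here $\rho:=\delta^5$ if $n=3$. If $n=2$, then $\rho$ is a rational approximation of $\delta^2/\log(2/\delta)$ with relative error at most $\delta$. In both cases $\delta^5\le\rho\le\delta^2$.

We now define the data. Let $\chi_{Z,\varrho}$ be the $C^1$-function that equals $1$ on $B(Z,\varrho)$, vanishes outside $B(Z,2\varrho)$, and is a cubic polynomial in $|x-Z|^2$ in between. Set

$$
p:=\beta\chi_{0,\delta/2}+\chi_{0,\delta}+\rho\theta_0\chi_{0,4\delta}+\sum_j(1-2\rho\delta^{2-n}\theta_j)\chi_{X_j,\delta^3}+\sum_i\kappa_i\chi_{Z_i,2\delta^3},
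$$
$$
\bar u:=-1-\beta\chi_{0,\delta/2},\qquad f:=-\bar u,\qquad y_d:=\alpha\Delta p .
$$

Using cubic transitions of the same kind, choose $\psi\in C^{1,1}(\overline\Omega)$ with $-\delta^{-8}\le\psi\le0$. We require that $\psi$ vanish exactly on $\partial B_{3\delta}\cup\bigcup_i\overline B(Z_i,\delta^3)$ and equal $-\delta^{-8}$ outside $\Sigma\cup\bigcup_iE_i$.

Let $y_h$ be the state belonging to $\bar u+h$, so that $\bar y=y_0=0$. We use the following known facts [5, Theorem 2.2 and proof of Theorem 2.3]. One has $y_h\in H^2(\Omega)$ and $-\Delta y_h=h+\lambda_h$, where $0\le\lambda_h\in L^2(\Omega)$ vanishes on $\{y_h>\psi\}$. Moreover, $\|y_h\|_{L^\infty}\le C\|h\|$ with an absolute constant $C$, and

$$\|\lambda_h-\lambda_{h'}\|_{L^1}\le\|h-h'\|_{L^1}.\tag{19}$$

In particular, $\lambda_h$ vanishes outside $\Sigma\cup\bigcup_iE_i$ if $\|h\|\le\delta^{-7}$.

Call $h$ *reduced* if $\|h\|\le\delta^{-7}$, $h\le0$ outside $B_\delta$, and $h=0$ outside $B_{2\delta}\cup\bigcup_jY_j$. For such $h$ define

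$$t:=\int_{B_{4\delta}}(h+\lambda_h),\qquad k_j:=-2\delta^{2-n}\int_{Y_j}h\ge0,\qquad m_i:=\frac1\rho\int_{E_i}\lambda_h\ge0 .$$

**Lemma 5.1 (Contact Forces as Ramps).** *For every reduced $h$,*

$$t_-=O(\sqrt\delta)(|t|+|k|),\qquad m_i=(\ell_k(\zeta_i)-t)_++O(\sqrt\delta)(|t|+|k|).$$

*Proof.* With $\nu:=(h+\lambda_h)1_{B_{4\delta}}$ and $\lambda_i:=\lambda_h1_{E_i}$ we have

$$|\partial\Omega|\,y_h=\Gamma\nu+\sum_j\Gamma(h1_{Y_j})+\sum_i\Gamma\lambda_i.\tag{20}$$

We first show that $\nu$ acts like a point source, although it has no sign. On $\partial B_{3\delta}$ we have $y_h\ge0$, so (17) and (20) give $\Gamma\nu\ge-t'$ there, with $t':=2\delta^2\rho|m|$. Also $\Gamma(\cdot,0)\ge1$ on $B_{4\delta}$. The function $w:=\Gamma\nu+t'\Gamma(\cdot,0)$ is therefore superharmonic in $\{3\delta<|x|<1\}$ with nonnegative boundary values, so $w\ge0$ there. For $|x|>4\delta$ it is harmonic, with spherical means $(t+t')\Gamma(x,0)$. Thus $t+t'\ge0$.

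Harnack's inequality and interior gradient estimates yield

$$w+\delta|\nabla w|\le C(t+t')\,\delta^{2-n}\log(1/\delta)\qquad\text{for }5\delta\le|x|\le6\delta.$$

Let $\chi$ be a standard smooth radial cutoff that vanishes on $B_{5\delta}$ and equals $1$ outside $B_{6\delta}$. Then $\chi w=\Gamma\tilde\nu$, where $\tilde\nu$ is supported in $\overline B_{6\delta}$ and $\|\tilde\nu\|_{L^1}\le C(t+t')\log(1/\delta)$. Comparing spherical means gives $\int\tilde\nu=t+t'$. By (17),

$$\Gamma\nu=\delta^2\big[t+O(\sqrt\delta)(|t|+|m|)\big]\qquad\text{on }E_i .$$

Put $\phi_i:=\ell_k(\zeta_i)-t$. Applying (17) to the other terms in (20) and using $\rho\le\delta^2$, we find

$$\big|\,|\partial\Omega|\,y_h-\Gamma\lambda_i+\delta^2\phi_i\big|\le\delta^2\varepsilon\quad\text{on }E_i,\qquad\varepsilon=O(\sqrt\delta)(|t|+|k|+|m|).$$

On $\partial B(Z_i,\delta^3)$ we have $y_h\ge0$, and hence $\Gamma\lambda_i\ge\delta^2(\phi_i-\varepsilon)_+$. Where $\lambda_i>0$ we have $y_h=\psi\le0$, and hence $\Gamma\lambda_i\le\delta^2(\phi_i+\varepsilon)_+$. By the maximum principle, this upper bound holds throughout $\Omega$. Averaging over $\partial B(Z_i,\delta^3)$ and using (18), we obtain

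$$m_i=(\phi_i)_++O(\sqrt\delta)(|t|+|k|+|m|).$$

Summing over $i$ and absorbing the last term gives $|m|=O(|t|+|k|)$. Since $t_-\le t'$, both assertions follow. $\square$

**Proposition 5.2 (Realization of Ramp Functions).** *If $\Phi$ is positive, then $(\bar u,0)$ is the unique global minimizer of (1). If $\Phi$ is negative, then the left-hand side of (2) is at most $-\alpha\delta^{10}$ for some $h\in T$ with $\|h\|=1$.*

*Proof.* Integration by parts gives

$$J(\bar u+h,y_h)-J(\bar u,0)=\tfrac12\|y_h\|^2+\tfrac\alpha2\|h\|^2+\alpha Q(h),\tag{21}$$

where

$$Q(h):=(\bar u,h)-(\Delta p,y_h)=(p,\lambda_h)+(p+\bar u,h).$$

By construction, $p=\rho\theta_0$ on $\Sigma$ and $p=\kappa_i$ on $E_i$. Furthermore:

- $p+\bar u=\rho\theta_0-(1-\chi_{0,\delta})$ on $B_{2\delta}$;
- $p+\bar u\le-2\rho\delta^{2-n}\theta_j$ on $Y_j$, with equality on $B(X_j,\delta^3)$;
- $p+\bar u\le-\frac12$ elsewhere.

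Hence every reduced $h$ satisfies

$$Q(h)\ge\rho\Big(\theta_0t+\sum_j\theta_jk_j+\sum_i\kappa_im_i\Big),\tag{22}$$

with equality if $h$ vanishes outside $B_\delta\cup\bigcup_jB(X_j,\delta^3)$.

Let $\Phi$ be positive. For reduced $h$, (22) and Lemma 5.1 give

$$Q(h)\ge\rho\big[\Phi(t_+,k)-O(\sqrt\delta)(|t|+|k|)\big]\ge0 .$$

Now let $\bar u+h\in U_{ad}$ with $h\ne0$, so that $h\le0$ outside $B_\delta$. The first formula for $Q$ shows $Q(h)=O(\delta^{-6}\|h\|)$. Thus (21) is positive if $\|h\|>\delta^{-7}$. Otherwise the restriction $h'$ of $h$ to $B_{2\delta}\cup\bigcup_jY_j$ is reduced. Since $|p|\le\frac12$ on $\Sigma\cup\bigcup_iE_i$, (19) yields

$$Q(h)-Q(h')\ge-\tfrac12\|\lambda_h-\lambda_{h'}\|_{L^1}+\tfrac12\|h-h'\|_{L^1}\ge0 .$$

So $Q(h)\ge0$, and (21) is again positive.

Let $\Phi$ be negative, with $\Phi(1,k)\le-1/N$ and $|k|\le N$. Let $h$ consist of the mass $1$ spread uniformly over $B_{\delta/2}$ and the masses $-\frac12\delta^{n-2}k_j$ spread uniformly over the balls $B(X_j,\delta^3)$. For small $\tau>0$, the control $\bar u+\tau h$ is admissible and $\tau h$ is reduced. On $\Sigma$ we have

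$$|\partial\Omega|\,y_{\tau h}\ge\tau\,\Gamma h\ge\tau(1-O(\delta^2))>0,$$

so $\lambda_{\tau h}=0$ there. The parameters of $\tau h$ are therefore $(\tau,\tau k)$. Equality in (22) and Lemma 5.1 give

$$Q(\tau h)=\tau\rho\big(\Phi(1,k)+O(\sqrt\delta)\big)\le-\tau\rho/(2N).$$

Divide (21) by $\tau$ and let $\tau\to0$. The left-hand side of (2) at $h$ is then at most $-\alpha\rho/(2N)$. Since $\rho\ge\delta^5$ and $\|h\|=O(\delta^{-9/2})$, normalizing $h$ completes the proof. $\square$

We can now state the second main result. A function is called *piecewise polynomial* if it is given as a finite sum of polynomials of bounded degree with rational coefficients, each restricted to a ball or spherical shell with rational centre and radii.

**Theorem 5.3 (Hardness of B-Stationarity).** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\in\{2,3\}$. Fix rational constants $\alpha>0$ and $a<b<0$, where $a=-\infty$ is allowed. A polynomial-time algorithm converts each instance of an NP-complete problem into piecewise polynomial functions $\psi,f,y_d,\bar u$ and a rational $\varepsilon>0$ such that $(\bar u,0)$ is feasible for (1) and the following hold.*

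1. *For a no-instance, $(\bar u,0)$ is the unique global minimizer.*
2. *For a yes-instance, the left-hand side of (2) is at most $-\varepsilon$ for some $h\in T$ with $\|h\|=1$.*

*Consequently, deciding B-stationarity is coNP-hard. So is deciding any condition that is necessary for global optimality and implies B-stationarity. For $n=3$, all numerators and denominators in the output, including those of $\varepsilon$, are polynomially bounded, so the hardness holds in the strong sense.*

*Proof.* Apply Lemma 4.2, Proposition 4.4 and Proposition 5.2 in turn. There are polynomially many balls, and $\log N$ is polynomial in the input length. Each coefficient arises from $\delta$, $\rho$, the fixed constants and the data of $\Phi$ by a bounded number of rational operations. The number $\rho$ is computable in polynomial time. For $n=3$, $N$ itself is polynomial and $\rho=\delta^5$. Finally, a condition of the stated kind holds in case 1 and fails in case 2. $\square$

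**Remark 5.4 (Discussion of the Instances).**

(i) The inactive set has two components. The ball $B_{3\delta}$ contains $\mathcal J=B_\delta$, and the outer component is saturated with $\bar u=b<0$. Thus a single component violating (14) suffices for hardness.

(ii) The term $f$ only serves to keep the data polynomial. The substitution $y\mapsto y-(-\Delta)^{-1}f$ removes it and changes $\psi$ and $y_d$ by an explicit radial function.

## 6 Conclusions and Comparisons

For constant bounds, the results give three regimes.

| Bounds | Dual description of B-stationarity |
|---|---|
| $a\le0<b$ | The system (4)–(7) is exact, and minimizers are strongly stationary by [15]. |
| $b\ge0$, any $a<b$ | The system (4)–(7) is exact, although strong stationarity can fail. |
| $b<0$ | Every exact description is coNP-hard to decide (rational data, unit ball, $n=2,3$). |

The doubt expressed in [8] is therefore justified for negative upper bounds, but not for lower bounds or for nonnegative upper bounds. For $b<0$ the limitation does not depend on the derivation technique. Any necessary condition, whether obtained from limiting calculus, penalization or regularization, either accepts some points that have a first-order descent direction or is itself coNP-hard to verify.

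For $b\ge0$ we have shown that B-stationarity is a convex feasibility problem for one adjoint state. We have not analysed the cost of solving it numerically. Our two-dimensional reduction uses exponentially small length scales, and we do not know whether the hardness is strong in that dimension.
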